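\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{A global stochastic maximum principle for forward-backward systems
with generators of arbitrary growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider controlled forward-backward systems with a nonconvex control
domain and a controlled diffusion, the cost being the initial value of a
scalar backward equation. The known global maximum principles require the
generator to grow at most quadratically in $z$. Beyond that growth the
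backward equation is ill posed. We remove this restriction for deterministic
$C^2$ coefficients whose derivatives are bounded for bounded $z$, and a
bounded diffusion. With no condition of growth or convexity in $z$, the global
maximum principle holds at every solution with bounded $z$ that is optimal
among supersolutions with bounded $z$. Optimality among admissible exact
solutions suffices if the generator has an affine lower bound along one ray.
Under structure conditions of Bernstein type, which allow generators of any
growth, the optimal $z$ is automatically bounded. An example shows that the
principle can fail for a two-dimensional backward equation, even with
quadratic growth.
\end{abstract}

\section{Introduction}

The state of the control problems treated here solves a forward-backward
stochastic differential equation (FBSDE)
\begin{equation}\label{sys}
\left\{
\begin{array}{l}
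dx_t=b(t,x_t,v_t)\,dt+\sigma(t,x_t,v_t)\,dW_t,\qquad x_0\text{ given},\\
dy_t=-f(t,x_t,y_t,z_t,v_t)\,dt+z_t\cdot dW_t,\qquad y_T=\varphi(x_T).
\end{array}
\right.
\end{equation}
Here $W$ is a Brownian motion, $y$ is real valued, and the control $v$ takes
its values in an arbitrary set $U\subset\R^k$. The diffusion depends on the
control and may be degenerate.

The cost to be minimized is $y_0$. If $f$ does not depend on $(y,z)$, this is
the classical criterion $\E[\varphi(x_T)+\int_0^Tf\,dt]$, for which the global
maximum principle is due to Peng \cite{P90}.

For Lipschitz generators, Peng \cite{P93} treated convex control domains and
left the general case open \cite{P99}. Bahlali \cite{Ba} approached it by
relaxed controls, with a vector $y$ and a more general cost, and stated that an
optimal control minimizes the first-order Hamiltonian. That statement needs a
correction (Remark \ref{rem:first}). Yong \cite{Y} and Wu \cite{W} obtained
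conditions containing undetermined parameters. The explicit global inequality
was found by M.~Hu \cite{Hu} and extended to fully coupled systems by Hu, Ji
and Xue \cite{HJXue}. Hu, Ji and Xu \cite{HJXu} proved it for scalar quadratic
generators and bounded $\varphi$. Most recently, Y.~Hu, Li and Wen \cite{HLW}
allowed $\varphi$ to be unbounded, for quadratic generators with a convexity
property in $z$ and a diffusion independent of $x$.

To our knowledge no global maximum principle is known beyond quadratic growth,
and there are two obstacles. First, Delbaen, Hu and Bao \cite{DHB} showed that
a superquadratic backward equation with bounded terminal value may have no
bounded solution, or infinitely many. So a spike variation need not have a well
defined cost. Second, one cannot simply truncate $f$, even if the optimal $z$
is bounded. The variation of $z$ contains the martingale integrand of the first
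adjoint process, which is not bounded, so the perturbed solution leaves the
region where the truncation is inactive.

In this paper we prove Hu's inequality with no restriction on the growth of $f$
in $z$. We assume that the coefficients are deterministic and $C^2$, that
$\sigma$ is bounded, and that the derivatives are bounded \emph{on bounded sets
of $z$}; see \eqref{A1}--\eqref{A3}. There are three results.
\begin{enumerate}
\item With no further assumption on $f$, the inequality holds at every solution
with bounded $z$ that is optimal among supersolutions with bounded $z$ (Theorem
\ref{thm:main}). This is the counterpart of Pontryagin's theorem for bounded
optimal controls, which needs no growth condition.
\item If $f$ has an affine lower bound along one ray in $z$, a solution with
bounded $z$ need only be optimal among admissible exact solutions (Theorem
\ref{thm:exact}(i)).
\item Under either of two structure conditions, every optimal admissible
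solution has bounded $z$, so the inequality holds with no hypothesis on the
optimal solution (Theorems \ref{thm:reg} and \ref{thm:exact}(ii)). These
conditions admit, for example, \emph{every} $C^2$ function $f(z)$ if $\sigma$
does not depend on $x$. For general $\sigma$ they admit every concave $C^2$
function $f(z)$, and every convex one if the control has a bounded effect on
the drift.
\end{enumerate}

The idea is never to insert the spike variation into \eqref{sys}. We alternate
dynamic programming for a truncated generator with the operation of taking the
least Lipschitz majorant. This produces feedback controls with a uniformly
bounded $z$, which the truncation does not affect. The spike variation serves
only to estimate their cost from above. The main point is that the majorants
raise this estimate by only $O(\eps^2)$ for a spike of length $\eps$ (Lemma
\ref{lem:var}).

Several ingredients are borrowed. The adjoint equations, the Hamiltonian and
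the expansion in Lemma \ref{lem:exp} are those of \cite{Hu}. Supersolutions as
a substitute for solutions are studied in \cite{DHK}. Approximation by step
controls is classical \cite{Kr}. The Lipschitz majorant is the face-lift of
\cite{BCS}, and concave barriers as in Lemma \ref{lem:cone} go back to
\cite{IL}. Bounds on $z$ for uncontrolled superquadratic equations appear in
\cite{DHB,Ri}, and our structure conditions are modelled on Bernstein's method
(see \cite{Bar}).

Our hypotheses do not contain all earlier ones. The papers \cite{Hu,HJXu} allow
an unbounded $\sigma$, \cite{HLW} allows random coefficients, and \cite{Ba,Hu}
allow a vector $y$. Remark \ref{rem:vector} shows that Theorem
\ref{thm:exact}(ii) is false for a vector $y$.

Section 2 sets up the problems and the adjoint equations. Section 3 treats
supersolutions and Section 4 treats exact solutions.

Throughout, $C$ is a constant that may change from line to line, $\E_s$ is the
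conditional expectation given $\mathcal F_s$, and $\sigma^j$ is the $j$th
column of $\sigma$. Matrices carry the Euclidean norm, and
$\|\sigma\|=\sup|\sigma|$. We write $M[\xi,\xi]$ for the value of a bilinear
map. Convergence in measure refers to $dt\otimes d\mathcal P$.

\section{Formulation of the problem}

Let $W$ be a $d$-dimensional Brownian motion on $(\Omega,\mathcal F,\mathcal
P)$, with augmented natural filtration $(\mathcal F_t)$. Fix $T>0$,
$x_0\in\R^n$ and a nonempty set $U\subset\R^k$. Let $\mathcal U$ be the set of
progressively measurable $U$-valued processes.

\subsection{The exact control problem}

The coefficients are deterministic Borel functions of $t\in[0,T]$, $x\in\R^n$,
$y\in\R$, $z\in\R^d$ and $v\in U$. The standing assumptions are:
\begin{align}
&b,\sigma,f,\varphi\text{ are $C^2$ in $(x,y,z)$ and, together with their
derivatives}\label{A1}\\
&\text{of order one and two, are continuous in }(x,y,z,v);\nonumber\\
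&\sigma,\ b(t,0,v),\ f(t,0,0,0,v)\text{ and the first and second
derivatives}\label{A2}\\
&\text{of }b,\sigma,\varphi\text{ are bounded};\nonumber\\
&\text{for each $R$, the first and second derivatives of $f$ are
bounded}\label{A3}\\
&\text{on }\{|z|\le R\}.\nonumber
\end{align}
Let $\lambda(R)$ be the supremum of $|f_x|+|f_y|+|f_z|$ on $\{|z|\le R\}$.
Nothing is assumed on its growth. By Gronwall's lemma and the boundedness of
$\sigma$, the variable $\sup_t|x_t|$ has exponential moments of all orders,
uniformly in $v\in\mathcal U$.

Since a control need not determine $(y,z)$, we minimize over solutions.

\begin{definition}
A solution is a quadruple $(v,x,y,z)$ satisfying \eqref{sys}, where
$v\in\mathcal U$, $y$ is continuous and adapted, $z$ is progressively
measurable, and $\int_0^T(|z_t|^2+|f(t,x_t,y_t,z_t,v_t)|)\,dt<\infty$ a.s. Its
cost is $y_0$. It is admissible if $\sup_ty_t^-$ has exponential moments of all
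orders and, for a constant $C$ that may depend on the solution,
\begin{equation}\label{adm}
f(t,x_t,y_t,z_t,v_t)-f(t,x_t,y_t,0,v_t)\ge-C(1+|z_t|^2)\quad\text{a.e., a.s.}
\end{equation}
We denote by $\mathcal A$ the set of admissible solutions and by $\mathcal A_b$
the set of solutions with bounded $z$.
\end{definition}

The restrictions defining $\mathcal A$ are one-sided and serve to exclude
doubling strategies. Condition \eqref{adm} is automatic if, for instance, $f$
is convex in $z$ or $|f_z|\le C(1+|z|)$.

\subsection{The model with free disposal}

\begin{definition}
We denote by $\mathcal S$ the set of quadruples $(v,x,y,z)$ with bounded $z$
that satisfy \eqref{sys}, except that the right-continuous process $y$ may jump
downwards at finitely many deterministic times of $(0,T)$. The cost is again
$y_0$.
\end{definition}

Thus $\mathcal S$ is a small class of supersolutions, and $\mathcal
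A_b\subset\mathcal S$. Optimality in any larger class of supersolutions implies
optimality in $\mathcal S$.

\begin{remark}\label{rem:tail}
For an element of $\mathcal S$, write
$f(t,x_t,y_t,z_t,v_t)=f(t,x_t,0,z_t,v_t)+\alpha_ty_t$ with $\alpha$ bounded.
Apply It\^o's formula to $e^{\int_0^t\alpha}y_t$ between $t$ and $T$. This gives
\[
\sup_ty_t^-\le C\Big(1+\sup_t|x_t|+\sup_t\Big|\int_0^te^{\int_0^s\alpha}
z_s\cdot dW_s\Big|\Big).
\]
The right side has exponential moments of all orders. Without jumps it also
bounds $|y|$. In particular $\mathcal A_b\subset\mathcal A$.
\end{remark}

\subsection{The truncated model and the adjoint equations}

For $R>0$ choose $\chi_R\in C_c^\infty(\R^d;\R^d)$ equal to the identity on
$\{|z|\le R\}$, and put
\[
f^R(t,x,y,z,v)=f(t,x,y,\chi_R(z),v),\qquad f^0(t,x,y,v)=f(t,x,y,0,v).
\]
These generators have bounded first and second derivatives. For $v\in\mathcal
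U$, system \eqref{sys} with generator $f^R$ has a unique square integrable
solution, whose cost we denote by $J^R(v)$.

For Lipschitz generators we use freely the comparison theorem, the flow and
Markov properties, and the continuity and differentiability in a parameter
\cite{EPQ}. We also use the following estimate, the conditional form of
\cite[Proposition 3.2]{BDHPS}. If $(Y,Z)$ is a square integrable solution of
$-dY=g\,dt-Z\,dW$ and $|g|\le\lambda(|Y|+|Z|)+\psi$, then for $\gamma\ge2$
\begin{equation}\label{apriori}
\E_s\Big[\sup_{[s,T]}|Y|^\gamma+\Big(\int_s^T|Z|^2dt\Big)^{\gamma/2}\Big]
\le C\,\E_s\Big[|Y_T|^\gamma+\Big(\int_s^T\psi\,dt\Big)^\gamma\Big],
\end{equation}
where $C$ depends only on $\gamma$, $\lambda$ and $T$.

Let $(u,\bar x,\bar y,\bar z)\in\mathcal A_b$ and let $R_0$ be a bound for
$|\bar z|$. Coefficients written without arguments are evaluated along this
solution, and $Df$, $D^2f$ are derivatives in $(x,y,z)$. The adjoint equations
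of \cite{Hu} are
\begin{equation}\label{adj1}
\left\{
\begin{array}{l}
-dp=\Big(f_x+f_yp+b_x^\top p+\sum_j\big(\sigma_x^{j\top}q^j
+f_{z_j}\kappa^j\big)\Big)dt-\sum_jq^jdW^j,\\
p_T=\varphi_x(\bar x_T),\qquad\text{where }\kappa^j=q^j+\sigma_x^{j\top}p,
\end{array}
\right.
\end{equation}
and, for symmetric matrices $P$ and $Q^j$,
\begin{equation}\label{adj2}
\left\{
\begin{array}{l}
-dP=\Big(\Xi+f_yP+Pb_x+b_x^\top P+\sum_j\big(\sigma_x^{j\top}P\sigma_x^j
+Q^j\sigma_x^j+\sigma_x^{j\top}Q^j\big)\\
\qquad\qquad+\sum_jf_{z_j}\big(Q^j+P\sigma_x^j+\sigma_x^{j\top}P\big)\Big)dt
-\sum_jQ^jdW^j,\\
P_T=\varphi_{xx}(\bar x_T).
\end{array}
\right.
\end{equation}
Here $\Gamma=(I_n,p,\kappa^1,\dots,\kappa^d)$ is an $n\times(n+1+d)$ matrix and
\[
\Xi=p\cdot b_{xx}+\sum_j(q^j+f_{z_j}p)\cdot\sigma^j_{xx}+\Gamma D^2f\,\Gamma^\top.
\]
Since $\bar z$ is bounded, both equations are linear with bounded coefficients
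and have unique square integrable solutions. By \eqref{apriori}, $p$ is
bounded, and $\sup|P|$ and $\int_0^T(|q|^2+|Q|^2)dt$ have all moments.

For $a\in U$ put $\delta\sigma=\sigma(t,\bar x_t,a)-\sigma(t,\bar x_t,u_t)$ and
define the Hamiltonian
\begin{align*}
\mathcal H(t,a)={}&f\big(t,\bar x_t,\bar y_t,\bar z_t+\delta\sigma^\top
p_t,a\big)+p_t\cdot b(t,\bar x_t,a)\\
&+\sum_jq_t^j\cdot\sigma^j(t,\bar x_t,a)
+\frac12\sum_jP_t[\delta\sigma^j,\delta\sigma^j].
\end{align*}

\section{Optimality conditions for the model with free disposal}

In this section $f$ satisfies only \eqref{A1}--\eqref{A3}.

\subsection{Preliminary results}

Fix $R$. Let $s\le t$, $v\in\mathcal U$, $\xi\in L^2(\mathcal F_s;\R^n)$, and
let $\Psi$ be a Lipschitz function. Start the forward equation from $\xi$ at
time $s$, and solve the backward equation on $[s,t]$ with generator $f^R$ and
terminal value $\Psi(x_t)$. We write $G^v_{s,t}\Psi(\xi)$ for the resulting
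$y_s$. For a constant control $a$, this is a deterministic function
$G^a_{s,t}\Psi$ evaluated at $\xi$.

A \emph{grid} $\Pi$ of $[s,t]$ is a partition $s=t_0<\dots<t_N=t$ together with
a finite set $U_\Pi\subset U$. A \emph{$\Pi$-control} is equal on each
$[t_i,t_{i+1})$ to an $\mathcal F_{t_i}$-measurable element of $U_\Pi$. Define
\begin{equation}\label{scheme}
\Psi_N=\Psi,\qquad\Psi_i=\min_{a\in U_\Pi}G^a_{t_i,t_{i+1}}\Psi_{i+1},
\end{equation}
and put $\mathcal T^\Pi\Psi=\Psi_0$ and $\mathcal T_{s,t}\Psi=\inf_\Pi\mathcal
T^\Pi\Psi$. The \emph{feedback control} of $\Pi$ selects at each $t_i$ the first
$a\in U_\Pi$ that realizes the minimum at the current state.

\begin{lemma}\label{lem:grid}
(i) There is a constant $C_R$ such that, for $a\in U_\Pi$ and
$r\in[t_i,t_{i+1}]$,
\[
1+\Lip\big(G^a_{r,t_{i+1}}\Psi_{i+1}\big)\le e^{C_R(t-r)}(1+\Lip\Psi).
\]
The same bound holds for $\Psi_i$ with $r=t_i$, and for $\mathcal T_{s,t}\Psi$
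with $r=s$.

(ii) Suppose that the functions $G^a_{r,t_{i+1}}\Psi_{i+1}$, for $a\in U_\Pi$
and $r\in[t_i,t_{i+1}]$, are $L$-Lipschitz. Then, for every $\Pi$-control, the
solution on $[t_i,t_{i+1}]$ with terminal value $\Psi_{i+1}(x_{t_{i+1}})$
satisfies $|z|\le L\|\sigma\|$.

(iii) For every $\Pi$-control $v$ we have $\mathcal T^\Pi\Psi(\xi)\le
G^v_{s,t}\Psi(\xi)$. For the feedback control equality holds, and
$y_{t_i}=\Psi_i(x_{t_i})$ for all $i$. For every $v\in\mathcal U$ we have
$\mathcal T_{s,t}\Psi(\xi)\le G^v_{s,t}\Psi(\xi)$.
\end{lemma}

\begin{proof}
(i) Linearize the difference of two solutions with the same control, and remove
the $z$ term by a Girsanov transformation with bounded kernel. Under the new
measure the difference of the forward states still solves a linear equation
with bounded coefficients. Hence, on an interval of length $h$, a Lipschitz
constant $L$ becomes at most $e^{Ch}(L+Ch)$. Iterate, noting that infima
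preserve Lipschitz constants. The function $\mathcal T_{s,t}\Psi$ is finite by
(iii) and \eqref{apriori}.

(ii) We may take the control constant. Let $t_i\le r<r'\le t_{i+1}$ and
$A\in\mathcal F_r$. Since $y_{r'}$ is a deterministic $L$-Lipschitz function of
$x_{r'}$,
\[
\E\big[1_A|y_{r'}-\E_ry_{r'}|^2\big]\le L^2\,\E\big[1_A|x_{r'}-x_r|^2\big].
\]
Apply this to each interval of a subdivision of $[r,r']$, add, and let the mesh
tend to zero. The drifts are square integrable and disappear in the limit, so
\[
\E\Big[1_A\int_r^{r'}|z|^2dt\Big]\le L^2\|\sigma\|^2(r'-r)\mathcal P(A).
\]
The sets $(r,r']\times A$ generate the predictable $\sigma$-field, and (ii)
follows.

(iii) The first two assertions follow by comparison and backward induction.
Every $v\in\mathcal U$ is a limit in measure of grid controls $v^m$
\cite[Lemma 3.2.6]{Kr}. By continuity of the coefficients in the control and
dominated convergence, $G^{v^m}_{s,t}\Psi(\xi)\to G^v_{s,t}\Psi(\xi)$ in $L^2$.
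This gives the last assertion.
\end{proof}

\medskip
For the rest of the section fix $(u,\bar x,\bar y,\bar z)\in\mathcal A_b$. Let
$a\in U$, $\tau\in[0,T)$, and let $B$ be a progressive set on which $|\bar
x|+|\bar y|$ is bounded. The corresponding \emph{spike variation} is
\[
v^\eps=a\ \text{ on }B_\eps=B\cap([\tau,\tau+\eps]\times\Omega),\qquad
v^\eps=u\ \text{ elsewhere}.
\]
Let $k>0$ be the solution of $dk=k(f_y\,dt+f_z\cdot dW)$ with $k_0=1$.

The next lemma is the expansion of \cite{Hu} for the truncated model. We give a
proof because our spikes are supported on random sets.

\begin{lemma}\label{lem:exp}
If $R>R_0+2\|\sigma\|\|p\|_\infty$, then
\[
J^R(v^\eps)-J^R(u)=\E\int_\tau^{\tau+\eps}1_B\,k_t\big(\mathcal H(t,a)-\mathcal
H(t,u_t)\big)dt+o(\eps).
\]
\end{lemma}

\begin{proof}
The symbols $O$ and $o$ for random variables refer to $L^\gamma$, for every
finite $\gamma$, and $|\psi|_2=(\int_0^T|\psi|^2dt)^{1/2}$. Let
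$(x^\eps,y^\eps,z^\eps)$ solve the truncated system with control $v^\eps$. Put
$I=1_{B_\eps}$, $\xi=x^\eps-\bar x$ and
\begin{gather*}
\nu=(\xi,\ y^\eps-\bar y,\ z^\eps-\bar z-I\delta\sigma^\top p),\\
\delta b=b(t,\bar x,a)-b,\qquad
\delta f=f(t,\bar x,\bar y,\bar z+\delta\sigma^\top p,a)-f.
\end{gather*}
The processes $I\delta b$, $I\delta\sigma$ and $I\delta f$ are bounded. The usual
estimates therefore show that $\sup|\xi|$ and $|\nu|_2$ are $O(\sqrt\eps)$. Define
remainders by
\begin{align*}
b(t,x^\eps,v^\eps)-b&=b_x\xi+I\delta b+r^0,\\
\sigma^j(t,x^\eps,v^\eps)-\sigma^j&=\sigma^j_x\xi+I\delta\sigma^j+r^j,\\
f^R(t,x^\eps,y^\eps,z^\eps,v^\eps)-f&=Df\cdot\nu+I\delta f+\varrho.
\end{align*}
Use the Lipschitz property on $B_\eps$ and Taylor's formula off $B_\eps$. We
obtain
\begin{equation}\label{taylor}
\begin{gathered}
\big|r^0-\tfrac12b_{xx}[\xi,\xi]\big|+\sum_j\big|r^j-\tfrac12\sigma^j_{xx}
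[\xi,\xi]\big|\le CI|\xi|+\omega^\eps|\xi|^2,\\
\big|\varrho-\tfrac12D^2f[\nu,\nu]\big|\le CI|\nu|+\omega^\eps|\nu|^2,
\end{gathered}
\end{equation}
where the processes $\omega^\eps\ge0$ are uniformly bounded and tend to zero in
measure. In particular $|r^0|_2$, $|r^j|_2$ and $\int_0^T|\varrho|dt$ are
$O(\eps)$.

Define $(\eta,\zeta)$ by $\nu=\Gamma^\top\xi+(0,\eta,\zeta)$, so that
$\eta=y^\eps-\bar y-p\cdot\xi$. Put $\tilde\zeta^j=\zeta^j-p\cdot r^j$. It\^o's
formula and \eqref{adj1} give
\[
-d\eta=(f_y\eta+f_z\cdot\tilde\zeta+\psi)dt-\tilde\zeta\cdot dW,\qquad
\eta_T=\tfrac12\varphi_{xx}[\xi_T,\xi_T]+o(\eps),
\]
with
\[
\psi=I\Big(\delta f+p\cdot\delta b+\sum_jq^j\cdot\delta\sigma^j\Big)+\varrho
+p\cdot r^0+\sum_j(q^j+f_{z_j}p)\cdot r^j.
\]
Since $\int I|q|dt\le\sqrt\eps\,|Iq|_2=o(\sqrt\eps)$, we have
$\int|\psi|dt=o(\sqrt\eps)$. By \eqref{apriori}, $|\eta|_2+|\zeta|_2=o(\sqrt\eps)$.
Consequently
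\begin{gather*}
\int_0^TI|\nu|dt\le\sqrt\eps\big(\sup|\xi|\,|I\Gamma|_2+|\eta|_2+|\zeta|_2\big)
=o(\eps),\\
\int_0^T\omega^\eps|\nu|^2dt\le2\sup|\xi|^2\int_0^T\omega^\eps|\Gamma|^2dt
+C\big(|\eta|_2^2+|\zeta|_2^2\big)=o(\eps).
\end{gather*}
Likewise $\int(1+|q|)(I|\xi|+\omega^\eps|\xi|^2)dt=o(\eps)$, and replacing $\nu$
by $\Gamma^\top\xi$ in $\int D^2f[\nu,\nu]dt$ makes an error $o(\eps)$. Insert
\eqref{taylor} in the identity $\eta_0=\E[k_T\eta_T+\int k\psi\,dt]$:
\begin{align*}
J^R(v^\eps)-J^R(u)={}&\E\int_0^TkI\Big(\delta f+p\cdot\delta b
+\sum_jq^j\cdot\delta\sigma^j\Big)dt\\
&+\frac12\E\Big[k_TP_T[\xi_T,\xi_T]+\int_0^Tk\,\Xi[\xi,\xi]dt\Big]+o(\eps).
\end{align*}
Finally apply It\^o's formula to $kP[\xi,\xi]$ and use \eqref{adj2}. The last
expectation equals $\E\int kI\sum_jP[\delta\sigma^j,\delta\sigma^j]dt$, up to an
error bounded by
\[
C\,\E\int_0^Tk(|P|+|Q|)\big(I|\xi|+I|\xi|^2+|\xi|^3\big)dt=o(\eps).
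\]
This proves the lemma.
\end{proof}

\medskip
The next two lemmas give Lipschitz bounds that do not depend on the truncation
level. The first is global and one-sided. The second is local.

\begin{lemma}\label{lem:cone}
There are constants $L_1\ge\Lip\varphi$ and $R_1$, and a function $w(t,\rho)$ on
$[0,T]\times[0,\infty)$, depending only on the coefficients, $T$ and $R_0$, with
the following properties. The function $w(t,\cdot)$ is $L_1$-Lipschitz,
$w(t,0)=0$ and $w(T,\rho)\ge\rho\Lip\varphi$. If $R\ge R_1$, $s<t$, and a
Lipschitz function $\Psi$ satisfies a.s.
\[
\Psi(x)\le\bar y_t+w(t,|x-\bar x_t|)\quad\text{for all }x\in\R^n,
\]
then a.s.
\[
\mathcal T_{s,t}\Psi(x)\le\bar y_s+w(s,|x-\bar x_s|)\quad\text{for all }x\in\R^n.
\]
\end{lemma}

\begin{proof}
Start the forward equation from a fixed point at time $s$ with the control $u$,
and put $\rho_r=|x_r-\bar x_r|$. The difference $x-\bar x$ solves a linear
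equation with bounded coefficients, so it vanishes either identically or never.
Since $\sigma$ is also bounded,
\[
d\rho=\rho(\alpha\,dr+\beta\cdot dW),\qquad|\alpha|\le K,\quad|\beta|\le K,\quad
\rho|\beta|\le K\min(\rho,1),
\]
where $K$ depends only on $b$ and $\sigma$. Define three nonincreasing functions
of time, in this order:
\begin{align*}
-\ell'&=K\ell+\lambda_0(1+\ell),&\ell_T&=\Lip\varphi,&\lambda_0&=\lambda(R_0),\\
-m'&=\lambda_0m+2\lambda_1K\ell_0,&m_T&=1,&\lambda_1&=\lambda(R_0+K\ell_0),\\
-A'&=K(1+\lambda_2)A,&A_T&=1,&\lambda_2&=\lambda(R_0+K\ell_0+Km_0).
\end{align*}
Set $R_1=R_0+K\ell_0+Km_0$, $L_1=\ell_0+m_0A_0$ and
\[
w(r,\rho)=\ell_r\rho+m_r\theta,\qquad\theta=\frac{A_r\rho}{1+A_r\rho},\qquad
\vartheta=\frac{A_r\rho}{(1+A_r\rho)^2}.
\]
The process $Y_r=\bar y_r+w(r,\rho_r)$ has martingale integrand $Z=\bar
z+\ell\rho\beta+m\vartheta\beta$, and $|Z|\le R_1$. By concavity in $\rho$, the
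drift of $w(r,\rho_r)$ is at most
\begin{equation}\label{wdrift}
(\ell'+K\ell)\rho+m'\theta+(A'/A+K)m\vartheta.
\end{equation}
To estimate the change in $f$, first move $(\bar x,\bar y)$ to $(x,Y)$, then add
$\ell\rho\beta$ to $\bar z$, and then add $m\vartheta\beta$. Since
$\min(\rho,1)\le2\theta$,
\begin{equation}\label{wgen}
f(r,x,Y,Z,u)-f(r,\bar x,\bar y,\bar z,u)\le\lambda_0\big((1+\ell)\rho+m\theta\big)
+2\lambda_1K\ell_0\theta+\lambda_2Km\vartheta.
\end{equation}
The sum of \eqref{wdrift} and the right side of \eqref{wgen} is zero. So $(Y,Z)$
is a supersolution for $f$, and hence for $f^R$. Comparison and Lemma
\ref{lem:grid}(iii) give the conclusion a.s.\ for each starting point. By
continuity it holds a.s.\ for all starting points at once.
\end{proof}

\medskip
From now on, initial states $\xi,\xi'$ have moments of all orders. Let $R\ge
R_0+1$ and write $Y^\eps_s(\xi)=G^{v^\eps}_{s,T}\varphi(\xi)$. The coefficients
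along $(\bar x,\bar y,\bar z)$ are bounded on $B$, uniformly in the control. Hence
the solution $(x,y,z)$ that defines $Y_s^\eps(\xi)$ satisfies
\begin{equation}\label{cond}
\begin{gathered}
\E_s\sup_{[s,T]}|x-\bar x|^\gamma\le C\big(|\xi-\bar x_s|^\gamma
+\eps^{\gamma/2}\big),\qquad\gamma\ge2,\\
|Y^\eps_s(\xi)-\bar y_s|^2+\E_s\int_s^T|z-\bar z|^2dt
\le C\big(|\xi-\bar x_s|^2+\eps\big).
\end{gathered}
\end{equation}
These constants may depend on $R$ and $B$, but not on $s$, $\xi$ or $\eps$.

\begin{lemma}\label{lem:loc}
There is a constant $L_2$, depending only on the coefficients, $T$ and $R_0$,
with the following property. For every $R\ge R_0+1$ and every spike variation
there is $r_0>0$ such that, for $\eps\le r_0^2$ and all $s,\xi,\xi'$,
\[
|Y^\eps_s(\xi)-Y^\eps_s(\xi')|\le L_2|\xi-\xi'|\quad\text{a.s.\ on }
\{|\xi-\bar x_s|\le r_0,\ |\xi'-\bar x_s|\le r_0\}.
\]
\end{lemma}

\begin{proof}
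Let $(x,y,z)$ and $(x',y',z')$ be the two solutions, and put
$\Delta=|x-x'|+|y-y'|+|z-z'|$. Let $D$ be the random set of times in $[s,T]$ at
which $|z-\bar z|>1$ or $|z'-\bar z|>1$, and let $|D|$ be its length. The two
generators differ by at most $\lambda(R_0+1)\Delta+C\,1_D\Delta$. Apply
\eqref{apriori} with $\lambda=\lambda(R_0+1)$, treating $C1_D\Delta$ as part of
$\psi$:
\[
|y_s-y_s'|^2\le C_0|\xi-\xi'|^2+C\,\E_s\Big[|D|\int_s^T\Delta^2dt\Big].
\]
Here $C_0$ does not depend on $R$ or on the spike, while $C$ may. By
\eqref{apriori} with $\gamma=4$ for the truncated system,
$\E_s(\int\Delta^2dt)^2\le C|\xi-\xi'|^4$. On the event in the statement,
\eqref{cond} and Chebyshev's inequality give $\E_s|D|^2\le T\,\E_s|D|\le Cr_0^2$.
Therefore
\[
|y_s-y'_s|^2\le(C_0+Cr_0)|\xi-\xi'|^2.
\]
Take $L_2=(C_0+1)^{1/2}$ and $r_0$ small.
\end{proof}

\medskip
We can now derive the variational inequality. It says that $u$ is optimal for
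the truncated model, against spike variations, up to second order.

\begin{lemma}\label{lem:var}
Suppose that $(u,\bar x,\bar y,\bar z)\in\mathcal A_b$ minimizes the cost over
$\mathcal S$. For every sufficiently large $R$ and every spike variation, there
is $C$ such that
\[
J^R(v^\eps)-J^R(u)\ge-C\eps^2\quad\text{for all small }\eps.
\]
\end{lemma}

\begin{proof}
The order of the constants matters. First put $L=2L_1+L_2+2$. Next fix any
$R\ge\max\{R_1,R_0+1,(L+1)\|\sigma\|\}$. Finally choose $h=T/N$ so small that
$e^{C_Rh}(1+L)\le L+2$, and put $s_j=jh$. Define deterministic functions,
independent of the spike, by $S_N=\varphi$ and
\[
\widetilde S_j=\mathcal T_{s_j,s_{j+1}}S_{j+1},\qquad
S_j(x)=\sup_{x'\in\R^n}\big\{\widetilde S_j(x')-L|x-x'|\big\}.
\]
When it is finite, $S_j$ is the least $L$-Lipschitz majorant of $\widetilde S_j$.

\emph{Step 1: a global bound.} Almost surely, for all $x$,
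\begin{equation}\label{cone}
S_j(x)\le\bar y_{s_j}+w(s_j,|x-\bar x_{s_j}|)\le\bar y_{s_j}+L_1|x-\bar x_{s_j}|.
\end{equation}
This is clear for $j=N$. If it holds for $j+1$, Lemma \ref{lem:cone} gives it for
$\widetilde S_j$. The middle term is $L$-Lipschitz in $x$, so it also dominates
$S_j$. In particular every $S_j$ is finite and $L$-Lipschitz.

\emph{Step 2: $\bar y_0\le S_0(x_0)$.} Comparison gives $\mathcal
T_{s_j,s_{j+1}}(\Psi+c)\le\mathcal T_{s_j,s_{j+1}}\Psi+e^{Ch}c$ for constants
$c\ge0$. Let $\eta>0$, $c_N=0$ and $c_j=e^{Ch}c_{j+1}+\eta$. As $\Pi$ runs over
the grids of $[s_j,s_{j+1}]$, the open sets
\[
\{x:\ \mathcal T^\Pi(S_{j+1}+c_{j+1})(x)<S_j(x)+c_j\}
\]
cover $\R^n$. Extract a countable subcover.

We construct a control forwards in time. At time $s_j$, choose the first set of
this subcover that contains $x_{s_j}$. On $[s_j,s_{j+1})$ use the feedback
control of the corresponding grid, and let $(y,z)$ solve the truncated backward
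equation with terminal value $S_{j+1}(x_{s_{j+1}})+c_{j+1}$. By Lemma
\ref{lem:grid} and the choice of $h$, we have $|z|\le(L+1)\|\sigma\|\le R$. So
$(y,z)$ solves the equation with generator $f$. Moreover
\[
y_{s_j}\le S_j(x_{s_j})+c_j,\qquad
y_{s_{j+1}-}=S_{j+1}(x_{s_{j+1}})+c_{j+1}.
\]
All jumps are therefore downwards, and $y_T=\varphi(x_T)$. We have built an
element of $\mathcal S$ of cost at most $S_0(x_0)+c_0$. Use optimality and let
$\eta\to0$.

\emph{Step 3: comparison with the spike variation.} We show by backward induction
that there are constants $\Lambda_j$ such that, for small $\eps$ and all
$\mathcal F_{s_j}$-measurable $\xi$,
\begin{equation}\label{ind}
S_j(\xi)\le Y^\eps_{s_j}(\xi)+\Lambda_j\big(|\xi-\bar x_{s_j}|^4+\eps^2\big)
\quad\text{a.s.}
\end{equation}
For $j=N$ take $\Lambda_N=0$. Assume \eqref{ind} for $j+1$, and drop the index
$s_j$ from $Y^\eps$, $\bar x$ and $\bar y$. We have $\widetilde S_j(\xi)\le
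G^{v^\eps}_{s_j,s_{j+1}}S_{j+1}(\xi)$. Comparison, the flow property,
\eqref{apriori} and \eqref{cond} with $\gamma=8$ then give a constant $\Lambda$
such that, for all $\xi$,
\begin{equation}\label{ind2}
\widetilde S_j(\xi)\le Y^\eps(\xi)+\Lambda\big(|\xi-\bar x|^4+\eps^2\big).
\end{equation}
Choose $r\in(0,r_0]$ with $4\Lambda r^3\le1$. By \eqref{cond}, we can take
$\eps\le r^2$ so small that $|Y^\eps(\bar x)-\bar y|\le r$. The supremum defining
$S_j(\xi)$ may be restricted to rational points $x'$. We distinguish three
events.

On $\{|\xi-\bar x|\le r/2,\ |x'-\bar x|\le r\}$, apply \eqref{ind2} at $x'$ and
then Lemma \ref{lem:loc}. The function $\Lambda|\cdot-\bar x|^4$ is $1$-Lipschitz
on the ball of radius $r$ about $\bar x$, and $L\ge L_2+1$. Hence
\[
\widetilde S_j(x')-L|\xi-x'|\le Y^\eps(\xi)+\Lambda\big(|\xi-\bar x|^4+\eps^2\big).
\]

On $\{|\xi-\bar x|\le r/2,\ |x'-\bar x|>r\}$ we have $|\xi-x'|\ge|x'-\bar x|/2$.
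By \eqref{cone}, the definition of $L$ and Lemma \ref{lem:loc},
\[
\widetilde S_j(x')-L|\xi-x'|\le\bar y-\Big(\frac{L_2}2+1\Big)r
\le Y^\eps(\bar x)-\frac{L_2r}2\le Y^\eps(\xi).
\]

On $\{|\xi-\bar x|>r/2\}$, \eqref{cone} and \eqref{cond} give
\[
S_j(\xi)\le Y^\eps(\xi)+C\big(|\xi-\bar x|+\sqrt\eps\big)
\le Y^\eps(\xi)+C'r^{-3}|\xi-\bar x|^4.
\]
This proves \eqref{ind} with $\Lambda_j=\max(\Lambda,C'r^{-3})$.

The number $N$ of steps does not depend on $\eps$. Step 2 and \eqref{ind} with
$j=0$, $\xi=x_0$ yield
\[
J^R(u)=\bar y_0\le S_0(x_0)\le J^R(v^\eps)+\Lambda_0\eps^2,
\]
as required.
\end{proof}

\subsection{Necessary optimality conditions with free disposal}

\begin{theorem}\label{thm:main}
(Global maximum principle without growth conditions). Assume
\eqref{A1}--\eqref{A3}. Let $(u,\bar x,\bar y,\bar z)$ be a solution of
\eqref{sys} with bounded $\bar z$ that minimizes the cost over $\mathcal S$. Let
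$(p,q)$ and $(P,Q)$ be the solutions of \eqref{adj1} and \eqref{adj2}. Then
\begin{equation}\label{MP}
\mathcal H(t,u_t)\le\mathcal H(t,a)\quad\text{for all }a\in U,\quad\text{a.e., a.s.}
\end{equation}
\end{theorem}

\begin{proof}
Fix $R$ large enough for Lemmas \ref{lem:exp} and \ref{lem:var}. For $a\in U$ and
$M\in\mathbb N$ take
\[
B=\{(t,\omega):\ \mathcal H(t,a)<\mathcal H(t,u_t),\ |\bar x_t|+|\bar y_t|\le M\}.
\]
The two lemmas and Lebesgue's differentiation theorem give
\[
\E\big[1_B(\tau)\,k_\tau\big(\mathcal H(\tau,a)-\mathcal H(\tau,u_\tau)\big)\big]
\ge0\quad\text{for a.e.\ }\tau.
\]
Since $k>0$, the set $B$ is negligible. Let $M\to\infty$, let $a$ run over a
countable dense subset of $U$, and use the continuity of $\mathcal H$ in $a$.
\end{proof}

\section{Optimality conditions for exact solutions}

We now return to the problem without disposal. Put
\[
F=z\cdot f_z-f+f^0,\qquad\mathcal N=1+|z|^2+|F|,
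\]
as functions of $(t,x,y,z,v)$. We shall use \emph{one} of the following three
conditions, each understood uniformly in all variables.
\begin{description}
\item[(R)] For some unit vector $e\in\R^d$ and all $\rho\ge0$,
\[
f(t,x,y,\rho e,v)-f^0(t,x,y,v)\ge-C(1+\rho).
\]
\item[(B1)] $\sigma$ does not depend on $x$, $|f_x|\le C(1+|z|)$ and $|f_y|\le C$.
\item[(B2)] $|f_x|\le C\mathcal N$; for every $\eta>0$ there is $C_\eta$ with
$|f_y|+|f_z|\le\eta\mathcal N+C_\eta$; and either

(a) $F\le C(1+|z|^2)$, or

(b) $F\ge-C(1+|z|^2)$, and the differences $b(t,x,a)-b(t,x,a')$ and
$f^0(t,x,y,a)-f^0(t,x,y,a')$ are bounded for $a,a'\in U$.
\end{description}

\begin{remark}
None of these conditions limits the growth of $f$. Condition (R) holds whenever
$f\ge f^0$, and (B1) imposes nothing on a generator $f(z)$, such as
$e^{|z|^2}\sin z_1$.

If $f$ is convex in $z$, then $F\ge0$ and $f_z\cdot z'\le F+f(t,x,y,z',v)-f^0$
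for every $z'$. Maximizing over $|z'|=1/\eta$ gives $|f_z|\le\eta
F+\lambda(1/\eta)$. The concave case is symmetric. So, if $f_y$ is bounded and
$|f_x|\le C\mathcal N$, every concave generator satisfies (B2)(a), and every
convex generator satisfies (B2)(b) provided the two differences in (b) are
bounded. Convexity is not needed, as $z_1^4+z_2^4-z_1^2z_2^2$ shows for $d=2$.

Condition (B2)(a) also holds if $f_y$ is bounded, $|f_z|\le C(1+|z|)$ and
$|f_x|\le C(1+|z|^2)$. This includes the setting of \cite{HLW} when its
coefficients are deterministic and satisfy \eqref{A1}.
\end{remark}

Under (R), a surplus can be spent instead of being thrown away. This is the
suicide strategy of \cite{HP}; compare \cite[Theorem 3.3]{DHB}.

\begin{lemma}\label{lem:burn}
Under (R), every element of $\mathcal S$ has the same cost as some element of
$\mathcal A$.
\end{lemma}

\begin{proof}
Let $(v,x,y,z)\in\mathcal S$. We keep $(v,x)$ and construct $(y',z')$, equal to
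$(y,z)$ before the first jump time. Let $s$ be a jump time, and let $s'$ be the
next one, or $T$ if there is none. Starting from $y'_s=y_{s-}\ge y_s$, solve
\[
dy'=-f(t,x,y',z',v)dt+z'\cdot dW,\qquad z'_t=\frac e{s'-t},
\]
until $y'$ meets $y$, and then follow $(y,z)$ up to $s'$. The equation is
Lipschitz in $y'$ on compact subintervals of $[s,s')$.

Before the meeting time, $\Delta=y'-y\ge0$ has drift at most $C(1+|z'|+\Delta)$,
by (R) and the boundedness of $z$. Hence
\[
0\le e^{-Ct}\Delta_t\le\Delta_s+C'\big(1+|\log(s'-t)|\big)+M_t,\qquad
M_t=\int_s^te^{-Cr}(z'-z)\cdot dW.
\]
We have $\langle M\rangle_t\ge c/(s'-t)-C'$ for some $c>0$. By the law of the
iterated logarithm, $\liminf_{t\uparrow s'}M_t/\langle M\rangle_t^{1/2}=-\infty$.
So the meeting occurs before $s'$, a.s.

The resulting $y'$ is continuous and $z'$ has bounded paths. Thus $(v,x,y',z')$
is a solution with cost $y_0$. It is admissible by $y'\ge y$, Remark
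\ref{rem:tail} and (R).
\end{proof}

\medskip
Under (B1) or (B2), the Lipschitz majorants of Section 3 are not needed.

\begin{lemma}\label{lem:bern}
Assume (B1) or (B2). There is a constant $R_*$ with the following property. Let
$R>R_*$, let $\Pi$ be a grid of $[0,T]$ whose mesh is small enough, depending on
$R$, and define $\Psi_i$ by \eqref{scheme} with $\Psi=\varphi$. Then, for every
$\Pi$-control and every $i$, the solution on $[t_i,t_{i+1}]$ with terminal value
$\Psi_{i+1}(x_{t_{i+1}})$ satisfies $|z|\le R_*$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:grid}(i) and (ii) also apply to the generator $f^0$, with either
$\min$ or $\max$ in \eqref{scheme}. Denote the resulting functions by $\Psi_i^-$
and $\Psi_i^+$. The corresponding martingale integrands are bounded by a constant
$R^0$ independent of $\Pi$.

We shall find $L\ge\Lip\varphi$, independent of $R$ and $\Pi$, such that
$L_i:=\Lip\Psi_i\le L$ for all $i$, whenever
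\[
R>R_*:=\max\{R^0,(L+1)\|\sigma\|\}
\]
and the mesh $h$ satisfies $(e^{C_Rh}-1)(1+L)\le1$. By Lemma \ref{lem:grid}, this
proves the statement. The constants in the estimates below do not depend on $L$,
$R$ or $\Pi$.

Suppose that $L_l\le L$ for $l>i$. Start at time $t_i$ from a point
$\xi\in\R^n$ with the feedback control $v$, and let $(x,y,z)$ be the solution. By
Lemma \ref{lem:grid},
\begin{equation}\label{zcell}
|z|\le(L_{l+1}+1)\|\sigma\|<R\quad\text{on }[t_l,t_{l+1}],\quad l\ge i.
\end{equation}
So $f^R$ and $f$ agree near this solution. In this proof, coefficients are
evaluated along it.

Keeping the process $v$ fixed, we have $\Psi_i\le G^v_{t_i,T}\varphi$, with
equality at $\xi$. Hence the upper Dini derivative of $\Psi_i$ at $\xi$ in a unit
direction $e'$ is at most the derivative of $G^v_{t_i,T}\varphi$, namely
\begin{equation}\label{deriv}
\widetilde\E\Big[e^{\int_{t_i}^Tf_y}\varphi_x(x_T)\cdot X_T
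+\int_{t_i}^Te^{\int_{t_i}^rf_y}f_x\cdot X_r\,dr\Big].
\end{equation}
Here $dX=b_xX\,dr+\sum_j\sigma_x^jX\,dW^j$, $X_{t_i}=e'$, and $\widetilde\E$
refers to the equivalent probability under which $d\widetilde W=dW-f_z\,dr$ is a
Brownian motion. It suffices to bound \eqref{deriv}.

\emph{Under (B1).} The process $X$ is bounded, so \eqref{zcell} and \eqref{deriv}
give
\[
1+L_i\le C\Big(1+\sum_{l\ge i}(t_{l+1}-t_l)(1+L_{l+1})\Big).
\]
The same inequality holds for the later indices. The discrete Gronwall lemma
gives $L_i\le Ce^{CT}$, and we take $L=Ce^{CT}$.

\emph{Under (B2).} On $[t_l,t_{l+1})$, let $(y^0,z^0)$ solve the backward equation
with generator $f^0$ along $(x,v)$. Its terminal value is
$\Psi^-_{l+1}(x_{t_{l+1}})$ in case (a) and $\Psi^+_{l+1}(x_{t_{l+1}})$ in case
(b). Then $|z^0|\le R^0$, and at the grid times $y^0$ jumps upwards in case (a)
and downwards in case (b).

We claim that $D=y-y^0$ satisfies $|D|\le C$. Take any constant control on
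$[t_l,t_{l+1}]$. Let $(\hat y,\hat z)$ be the solution for $f^R$ and $\Psi_{l+1}$,
and $(y^-,z^-)$ the solution for $f^0$ and $\Psi^-_{l+1}$. Omitting $t$, $x$ and
the control,
\[
\big|f^R(\hat y,z^-)-f^0(y^-)\big|\le\lambda(R^0)\big(|\hat y-y^-|+R^0\big).
\]
The remaining difference $f^R(\hat y,\hat z)-f^R(\hat y,z^-)$ is removed by a
Girsanov transformation. Therefore
\[
|\hat y-y^-|+R^0\le e^{\lambda(R^0)(t_{l+1}-t_l)}
\big(\sup|\Psi_{l+1}-\Psi^-_{l+1}|+R^0\big).
\]
Taking minima over the control and iterating proves the claim in case (a). In
case (b) it remains to bound $\Psi_l^+-\Psi_l^-$. This is the difference of the
costs, for $f^0$, of two controls started from the same point. By (b) and the
boundedness of $\sigma$, the difference of the two forward states is bounded in
$L^2$ by a constant. By (b) and \eqref{apriori}, so is the difference of the
costs. The claim follows.

Between grid times,
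\[
dD=\big(F-z^0\cdot f_z+f^0(r,x,y^0,v)-f^0(r,x,y,v)\big)dr
+(z-z^0)\cdot d\widetilde W.
\]
Put $\iota=-1$ in case (a) and $\iota=1$ in case (b). Then $\iota D$ has only
upward jumps, and $\iota F\ge\mathcal N-C(1+|z|^2)$. Also $|z^0\cdot
f_z|\le\frac12\mathcal N+C$. Hence, for some constant $C_1$, the drift of $\iota
D$ is at least
\[
\tfrac12\mathcal N-C_1\big(1+|z-z^0|^2\big).
\]
With $\gamma=2C_1$, the process $e^{\gamma\iota D}$ has upward jumps and drift at
least $\gamma e^{\gamma\iota D}(\frac12\mathcal N-C_1)$. Since $|D|\le C$, we obtain
\[
\widetilde\E_r\int_r^T\mathcal N\,ds\le C_2,\qquad t_i\le r\le T.
\]
Iterated conditioning (Khasminskii's lemma) gives
$\widetilde\E(\int_{t_i}^T\mathcal N ds)^j\le j!\,C_2^j$ for all $j$. By (B2),
$\widetilde\E\exp(c\int_{t_i}^T(|f_y|+|f_z|)ds)$ is then bounded for every fixed
$c$, and so is $\widetilde\E(\int_{t_i}^T|f_x|ds)^2$. Finally,
\[
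d\log|X|=(\alpha+\beta\cdot f_z)dr+\beta\cdot d\widetilde W,
\]
where $\alpha$ and $\beta$ are bounded in terms of $b_x$ and $\sigma_x$. H\"older's
inequality now bounds \eqref{deriv} by a constant, which we take as $L$ after
increasing it to at least $\Lip\varphi$.
\end{proof}

\subsection{Regularity of optimal solutions}

\begin{theorem}\label{thm:reg}
(Boundedness of the optimal $z$). Assume \eqref{A1}--\eqref{A3}, and (B1) or
(B2). For every $R>R_*$,
\begin{equation}\label{nogap}
\inf_{\mathcal A}y_0=\inf_{\mathcal A_b}y_0=\inf_{v\in\mathcal U}J^R(v).
\end{equation}
Every element of $\mathcal A$ that attains this value satisfies $|z|\le R_*$, and
its control minimizes $J^R$.
\end{theorem}

\begin{proof}
Let $V=\inf J^R$. For a fine grid, $\Psi_0(x_0)$ is the value of $J^R$ at the
feedback control. By Lemma \ref{lem:bern}, it is also the cost of an element of
$\mathcal A_b$. A grid control remains one when the grid is refined, so the infimum
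of these numbers is $V$ by Lemma \ref{lem:grid}(iii). Thus
$\inf_{\mathcal A}y_0\le\inf_{\mathcal A_b}y_0\le V$.

Let $(u,x,y,z)\in\mathcal A$. Choose controls $u^m$, on grids fine enough for Lemma
\ref{lem:bern}, that converge to $u$ in measure. Let $x^m$ be their forward states.
On each interval $[t_l,t_{l+1})$ of the $m$th grid, let $(Y^m,Z^m)$ be the solution
with control $u^m$ and terminal value $\Psi_{l+1}(x^m_{t_{l+1}})$. Then $|Z^m|\le
R_*$, so the truncation is inactive. By \eqref{scheme}, $Y^m$ jumps upwards at the
grid times. Moreover, by \eqref{apriori},
\[
Y^m_0\ge V,\qquad Y_T^m=\varphi(x_T^m),\qquad|Y^m_t|\le C(1+|x^m_t|).
\]
Here and below, constants do not depend on $m$.

Put $D=Y^m-y$ and $\zeta=Z^m-z$. We have
\begin{equation}\label{lower}
f(t,x,y,z,u)-f(t,x,y,Z^m,u)\ge-C\big(|\zeta|+|\zeta|^2\big).
\end{equation}
Indeed, if $|z|\le R_*+1$ this follows from \eqref{A3}. Otherwise $|\zeta|\ge1$,
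and it follows from \eqref{adm} and the bound on $Z^m$. Next,
\[
f(t,x,y,Z^m,u)-f(t,x,Y^m,Z^m,u)=-\alpha D,\qquad|\alpha|\le\lambda(R_*).
\]
Finally, the error
\[
e^m=\big|f(t,x,Y^m,Z^m,u)-f(t,x^m,Y^m,Z^m,u^m)\big|
\]
is at most $C(1+|x|+|x^m|)$. It tends to zero in measure, because $x^m\to x$ and
$f(t,\cdot)$ is uniformly continuous on compact sets.

Let $\beta_t=\exp\int_0^t\alpha\,ds$ and $M_t=\beta_tD_t+\int_0^t\beta e^mds$. Then
$M$ has upward jumps, martingale integrand $\beta\zeta$, and drift at least
$-C_3(|\beta\zeta|+|\beta\zeta|^2)$. Change the probability by the Girsanov kernel
$C_3\,1_{\{\zeta\neq0\}}\zeta/|\zeta|$, and write $\widetilde\E$ and $\widetilde W$
for the new expectation and Brownian motion. The density and its inverse have all
moments, uniformly in $m$. With $\gamma=2C_3$, the process $X=e^{\gamma M}$ satisfies
\[
dX=dA+\gamma X\beta\zeta\cdot d\widetilde W,\qquad A\text{ nondecreasing}.
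\]
Since $D\le|Y^m|+y^-$, the variable $\sup X$ has all moments, uniformly in $m$. So
$X$ is a true submartingale under the new probability. Also $M_T\to0$ in
probability, whence $\widetilde\E X_T^2\to1$. From
\[
e^{2\gamma(V-y_0)}\le X_0^2\le\widetilde\E X_T^2
\]
we obtain $y_0\ge V$. This proves \eqref{nogap}.

Suppose now that $y_0=V$. Then $X_0\ge1$. It\^o's formula for $X^2$ and the
submartingale property give
\[
\gamma^2\,\widetilde\E\int_0^TX^2|\beta\zeta|^2dt\le\widetilde\E X_T^2-1\to0,\qquad
\sup_t\widetilde\E(X_t-1)^2\le\widetilde\E X_T^2-1\to0.
\]
Hence $\zeta\to0$ in measure, for the new probabilities and therefore for $\mathcal
P$. It follows that $|z|\le R_*$. So $(y,z)$ solves the truncated equation, and
$J^R(u)=y_0=V$.
\end{proof}

\subsection{Necessary optimality conditions for exact solutions}

\begin{theorem}\label{thm:exact}
(Global maximum principle for exact solutions). Assume \eqref{A1}--\eqref{A3}, and
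let $(u,\bar x,\bar y,\bar z)$ be a solution of \eqref{sys}. Suppose that one of the
following holds.

(i) Condition (R) is satisfied, $\bar z$ is bounded, and the solution minimizes the
cost over $\mathcal A$.

(ii) Condition (B1) or (B2) is satisfied, and the solution is an optimal element of a
class $\mathcal B$ with $\mathcal A_b\subset\mathcal B\subset\mathcal A$.

Then $\bar z$ is bounded, the adjoint equations \eqref{adj1} and \eqref{adj2} have
unique square integrable solutions, and the maximum principle \eqref{MP} holds.
\end{theorem}

\begin{proof}
In case (i), Lemma \ref{lem:burn} shows that the solution is optimal in $\mathcal S$,
and Theorem \ref{thm:main} applies. In case (ii), the solution attains the value
\eqref{nogap}. By Theorem \ref{thm:reg}, $\bar z$ is bounded and $J^R(v^\eps)\ge
J^R(u)$ for all large $R$. We conclude from Lemma \ref{lem:exp}, as in the proof of
Theorem \ref{thm:main}.
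\end{proof}

\begin{remark}\label{rem:first}
Inequality \eqref{MP} cannot be replaced by the first-order inequality of
\cite[Theorem 19]{Ba}. The following example is of the type given in \cite[Example
3.8]{Hu}. Take $n=d=1$, $U=\{0,1\}$, $x_0=0$, $b=0$, $\sigma=v$, $\varphi(x)=x$ and
$f=-\sin\pi z$. For every control, $y=x$ and $z=v$, so $u=0$ is optimal. In the
notation of \cite{Ba}, the adjoint processes are $p=k$ and $P=-\pi k$, where $dk=-\pi
k\,dW$ and $k_0=1$. The first-order Hamiltonian at $v=1$ minus its value at $v=0$
equals $-\pi k<0$. The step that fails in \cite{Ba} is Lemma 14: stable convergence of
controls does not imply convergence for almost every time.
\end{remark}

\begin{remark}\label{rem:vector}
For Lipschitz generators, \eqref{MP} has a version for vector $y$ \cite[Theorem
3.10]{Hu}. Theorem \ref{thm:exact}(ii) has no such version, even for quadratic growth.
We use the zeros of the complex Cole--Hopf transform, as in \cite{PS}.

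Identify $\R^2$ with $\mathbb C$. Take $d=1$, $n=2$, $T=3$, $U=\{0,1\}$, $x_0=0$ and
\begin{gather*}
dx^1=v\,1_{[0,1]}dt+1_{(1,2]}\tanh(x^1)\,dW,\qquad dx^2=1_{(2,3]}\,dW,\\
f=\tfrac12z^2-v\,1_{[0,1]}(t),\qquad\varphi(x)=i\pi\tanh(x^1)\tanh(cx^2).
\end{gather*}
Here $c$ is so large that $\E\cos(\pi\tanh(cW_1))<0$. Minimize $\operatorname{Re}y_0$
over the solutions for which $\sup|y|$ has exponential moments of all orders. This class
contains all solutions with bounded $z$.

For such a solution, $e^y$ is a martingale on $[1,3]$. By symmetry,
\[
e^{y_2}=g(x_2^1),\qquad g(r)=\E\cos\big(\pi\tanh(r)\tanh(cW_1)\big).
\]
So on $[1,2]$ the process $e^y$ is real, continuous and never zero. The sign of
$g(x_2^1)$ is therefore $\mathcal F_1$-measurable. But $g$ takes both signs on
$(0,\infty)$, and on $\{x_1^1>0\}$ the conditional law of $x_2^1$ charges every open
subinterval of $(0,\infty)$. Hence $x_1^1=0$ a.s., that is, $v=0$ on $[0,1]$.

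It follows that $u=0$, $\bar y=0$, $\bar z=0$ is optimal. Along this solution $Df=0$.
Since also $\operatorname{Re}\varphi=0$, the first adjoint process of
$\operatorname{Re}y$ vanishes. As $\sigma$ is not controlled, the Hamiltonian reduces
to $-a\,1_{[0,1]}(t)$. On $[0,1]$ it is not minimized at $a=0$.
\end{remark}

\end{document}
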